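\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strategyproof Facility Location on the Line:\\
Short Proofs for the $L_p$ Norm of Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must place a facility on the real line, using locations reported
by self-interested agents, so as to keep the $L_p$ norm of their distances
to the facility small. Feigenbaum, Sethuraman and Ye showed that, for two
agents, the LRM mechanism has the best approximation ratio,
$(1+2^{1-1/p})/2$, among randomized strategyproof mechanisms that are shift
and scale invariant. We derive this theorem in a few lines by adding two
incentive constraints, with no restriction on where the facility may be
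placed. One telescoping sum then removes both invariance assumptions.

We also give short proofs of their other theorems. The ratio $2^{1-1/p}$ of
the median, which no deterministic strategyproof mechanism improves, follows
from a one-line form of the known pairing argument. Their result that
strategyproof mixtures of dictatorships, order statistics and the optimal
location, with weights independent of the reports, cannot beat this ratio as
the number of agents grows follows from the divergence of the harmonic
series. This proof covers every real $p>2$, where the original covers the
integers.
\end{abstract}

\section{Introduction}

Several agents live on the real line, and a planner has to choose a site for
one facility that all of them will use. Every agent wants the facility
nearby. The planner wants the distances to be small in aggregate, but knows
only what the agents tell her about where they live. If she serves two
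agents by building halfway between their reports, each of them can pull the
facility closer by claiming to live farther from the other. When payments
are unavailable, she must therefore give up some efficiency to obtain a
{\em strategyproof} mechanism, one under which lying never helps.

Procaccia and Tennenholtz~\cite{pt13} proposed measuring this loss by an
approximation ratio. For the maximum distance they found the best ratios:
$2$ for deterministic mechanisms and $3/2$ for randomized ones, the latter
attained by their Left-Right-Middle (LRM) mechanism. Feldman and
Wilf~\cite{fw13} obtained the same two values for the sum of squared
distances. Feigenbaum, Sethuraman and Ye~\cite{fsy} treated the $L_p$ norm
of the distances. They proved that the median has ratio $2^{1-1/p}$, that
this is optimal among deterministic strategyproof mechanisms, and that a
natural family of randomized ones does no better for integer $p>2$. Their
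final result, which they call the main theorem, is that LRM is optimal for
two agents among strategyproof mechanisms that are shift and scale
invariant. Its proof symmetrizes the mechanism, characterizes
strategyproofness by an integral condition, and moves the probability mass
to three points while preserving that condition. It is written out for
mechanisms that always build between the two reports; the general case is
omitted on account of its length.\footnote{Theorem numbers and comparisons
refer to the September 2014 arXiv version of~\cite{fsy}. We have not
consulted the full text of the journal version.}

Our proof of this theorem needs none of these three steps, and it covers the
general case. Adding one incentive constraint for each agent bounds the
probability of building well inside the interval between them, and building
anywhere else is expensive. Several ingredients have precedents. The lie we
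consider, a small step away from the other agent, is the one used
in~\cite{fsy}. The sum of the distances to two points one unit inside the
interval appears, along a series of profiles, in the lower bound of Feldman
and Wilf. Their bound assumes no invariance, but it concerns the expected
{\em square} of the $L_2$ norm, and so does not give the case $p=2$ here.
Nguyen, Perotin and Simon~\cite{nps26} combine social cost and incentives in
a pointwise inequality, as we do, to bound the maximum distance for invariant
two-agent mechanisms in the plane.

Section 2 sets up the model. Theorems 1--4 are numbered as in~\cite{fsy},
and no proof below relies on a result from that paper. Section 3 treats the
median. The idea there, pairing agents across the median, is
from~\cite{fsy}, and short versions of it that also work in the plane are due
to Chan, Lin and Wang~\cite{clw26} and to Hastings~\cite{h26}; we only
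compress it further. The new arguments are in section 4. We first simplify
the negative result and extend it to real $p>2$. We then prove the main
theorem, and show that it holds without invariance. Section 5 contains
closing remarks.

\section{Model}

Fix a real number $p\ge1$, and write
$$\rho=2^{1-\frac1p}\ge 1,\qquad H_k=1+\frac12+\cdots+\frac1k.$$
A {\em profile} ${\bf x}=(x_1,\ldots,x_n)\in\mathbb{R}^n$ lists the locations
of $n\ge2$ agents. A {\em mechanism} $f$ assigns to each profile a facility
location $f({\bf x})$, which is a real number if $f$ is deterministic and a
real random variable if $f$ is randomized. The cost of an agent is his
expected distance to the facility.

\begin{definition}
A mechanism $f$ is strategyproof if
$\E|f({\bf x})-x_i|\le \E|f({\bf x}')-x_i|$ whenever the profiles ${\bf x}$
and ${\bf x}'$ differ only in coordinate $i$.
\end{definition}

The {\em social cost} of a location $y$ is
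$$sc({\bf x},y)=\Big(\sum_{i=1}^n|x_i-y|^p\Big)^{1/p}.$$
For $p>1$ it has a unique minimizer, denoted $OPT({\bf x})$. The
{\em approximation ratio} of $f$ is the least $\alpha$ such that
$\E\,sc({\bf x},f({\bf x}))\le\alpha\min_y sc({\bf x},y)$ for every profile,
and is infinite if there is no such $\alpha$. Profiles of all sizes count,
unless the number of agents is specified.

\paragraph{Example.} For two agents at distance $d>0$, the social cost is
convex in $y$ and symmetric about their midpoint. The midpoint is therefore
optimal, with social cost $d/\rho$. Building at either agent costs $d$, which
is $\rho$ times the optimum. Replacing each agent by $k$ copies multiplies
all social costs by $k^{1/p}$ and leaves their ratios unchanged.

\section{The Median Mechanism}

The median mechanism builds at the $\lceil n/2\rceil$-th smallest report.
(The other convention for even $n$ works equally well.) It is
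strategyproof~\cite{moulin80}, since an agent who is not at the median can
only move it away from himself. To bound its social cost, we compare the
sorted profile with its own reversal. This handles all pairs of agents at
once, whatever the parity of $n$ and the position of the optimum.

\begin{thm}
For every $p\ge1$, the median mechanism has approximation ratio at most
$2^{1-\frac1p}$.
\end{thm}

\begin{proof}
Assume $x_1\le\cdots\le x_n$, and let ${\bf x}'=(x_n,\ldots,x_1)$. For every
$i$ the median $m$ lies between $x_i$ and $x_i'$. As $u^p+v^p\le(u+v)^p$ for
$u,v\ge0$, it follows that $|x_i-m|^p+|x_i'-m|^p\le|x_i-x_i'|^p$. Summing
over $i$, and then applying the triangle inequality through any point
$(y,\ldots,y)$, we obtain
\[
2^{1/p}\,sc({\bf x},m)\;\le\;\|{\bf x}-{\bf x}'\|_p\;\le\;2\,sc({\bf x},y).
\qedhere
\]
\end{proof}

The matching lower bound uses the same deviation as in~\cite{fsy,pt13}.

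\begin{thm}
For every $p\ge1$, no deterministic strategyproof mechanism has approximation
ratio below $2^{1-\frac1p}$, even for two agents.
\end{thm}

\begin{proof}
Let $y=f(0,1)$. At the profile $(0,y)$, agent 2 can obtain cost zero by
reporting $1$, so $f(0,y)=y$. Hence $f$ builds at one of two distinct
reports, at the profile $(0,y)$ if $y\ne0$ and at $(0,1)$ if $y=0$. This
costs $\rho$ times the optimum.
\end{proof}

\section{Randomized Mechanisms}

Both lower bounds in this section come from asking whether an agent gains by
moving his report slightly outward. We first put this question to a
particular family of mechanisms for many agents, and then to arbitrary
mechanisms for two. The two subsections are independent.

\subsection{Mixtures of Dictatorships, Order Statistics and the Optimum}

As in~\cite{fsy}, we show that weight on the optimum forces weight on the
individual agents, and add up the resulting inequalities. The simplification
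is in the test profiles. Ours are small perturbations of symmetric ones, so
there are no roots of polynomials to estimate.

\begin{thm}
Let $p>2$ be real. Suppose that $f$ builds at $OPT({\bf x})$, at $x_j$, or at
the $j$-th smallest report ($1\le j\le n$), and that the probabilities of
these $2n+1$ choices depend only on $n$. If $f$ is strategyproof, its
approximation ratio over all $n$ is at least $2^{1-\frac1p}$.
\end{thm}

\begin{proof}
Let $n=2k$. On sorted profiles, $f$ chooses $OPT({\bf x})$ with a fixed
probability $w_0$ and $x_j$ with a fixed probability $w_j$, where
$w_0+\cdots+w_n=1$. For $1\le j\le k$, consider
$${\bf x}(\epsilon)=(\underbrace{-1,\ldots,-1}_{j-1},\;-1+\epsilon,\;
\underbrace{0,\ldots,0}_{n-2j},\;\underbrace{1,\ldots,1}_{j}),$$
which is sorted for $0\le\epsilon\le1$. Its optimal location $y(\epsilon)$ is
the unique zero of $\sum_i\phi(y-x_i(\epsilon))$, where $\phi(z)=z|z|^{p-2}$.
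By symmetry $y(0)=0$. Since $p>2$, the function $\phi$ is continuously
differentiable, with $\phi'(0)=0$ and $\phi'(\pm1)=p-1$. At
$(y,\epsilon)=(0,0)$ the sum thus has partial derivatives $2j(p-1)$ in $y$
and $-(p-1)$ in $\epsilon$. The implicit function theorem gives
$y'(0)=1/(2j)$.

For small $\epsilon>0$, suppose agent $j$ reports $-1$ in place of his true
location $-1+\epsilon$. His report moves away from him by $\epsilon$, and the
optimum moves toward him by $y(\epsilon)$. Strategyproofness requires
$w_j\epsilon\ge w_0\,y(\epsilon)$, so $w_j\ge w_0/(2j)$. Summing over
$j\le k$ gives $w_0\le 2/H_k$.

With $k$ agents at $0$ and $k$ at $1$, the ratio of $f$ is therefore
$w_0+(1-w_0)\rho\ge\rho-2(\rho-1)/H_k$, and this bound tends to $\rho$ as
$k\to\infty$.
\end{proof}

\subsection{Optimality of LRM for Two Agents}

Given two reports, LRM builds at each of them with probability $1/4$ and at
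their midpoint with probability $1/2$. By the example in section 2, its
approximation ratio is $(1+\rho)/2$. It is also strategyproof~\cite{pt13}: if
an agent at $x$ reports $r$ and the other agent reports $z$, the cost of the
former is
$$\tfrac14\big(|x-z|+|x-r|+|2x-r-z|\big)\;\ge\;\tfrac12|x-z|,$$
with equality for $r=x$.

We call a two-agent mechanism {\em shift and scale invariant} if
$f(ca+s,cb+s)$ has the same distribution as $cf(a,b)+s$ for all $a<b$, $c>0$
and $s\in\mathbb{R}$. Every mechanism that is invariant in the sense
of~\cite{fsy} has this property. The lower bound needs one observation about
distances, which does not involve mechanisms.

\begin{lemma}\label{l:dist}
Let $d=b-a\ge2$, let $Y$ be a real random variable with finite mean, and put
$$q=\mathbb{P}(a+1\le Y\le b-1),\qquad
S=\frac{\E|Y-a|+\E|Y-b|}{d}\;\ge\;1.$$
Then
\begin{align}
\E|Y-(a+1)|+\E|Y-(b-1)|&\;\le\; dS-2q,\label{e:in}\\
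\frac{\E\,sc((a,b),Y)}{d/\rho}&\;\ge\;
\frac{\rho(1+S)}{2}-(\rho-1)q-\frac{\rho}{d}.\label{e:cost}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat a constant $Y=y$ and then take expectations. If
$y\in[a+1,b-1]$, then $q=S=1$. Both sides of \eqref{e:in} equal $d-2$, and
\eqref{e:cost} holds because its left side is at least $1$.

Otherwise $q=0$, and by symmetry we may assume $y>b-1$. The left side of
\eqref{e:in} is then $(y-a)+(y-b)\le dS$. Moreover $|y-b|\le y-b+2$, so
$dS\le2(y-a)-d+2$. Hence $sc((a,b),y)\ge y-a\ge d(1+S)/2-1$, which is
\eqref{e:cost}.
\end{proof}

The main theorem now follows by adding two incentive constraints.

\begin{thm}\label{t:main}
For two agents and every $p\ge1$, each shift and scale invariant
strategyproof randomized mechanism has approximation ratio at least
$(1+2^{1-\frac1p})/2$. Thus LRM is optimal in this class.
\end{thm}

\begin{proof}
Let $f$ be such a mechanism; we may assume that its ratio $\alpha$ is finite.
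For $a<b$, denote the normalized costs of the two agents by
$$A(a,b)=\frac{\E|f(a,b)-a|}{b-a},\qquad B(a,b)=\frac{\E|f(a,b)-b|}{b-a}.$$
Take $d=b-a\ge2$ and apply Lemma~\ref{l:dist} to $Y=f(a,b)$, so that
$S=A(a,b)+B(a,b)$. Agent 1 at the profile $(a+1,b)$, and agent 2 at the
profile $(a,b-1)$, can each obtain the outcome $Y$ by lying. Neither gains,
so \eqref{e:in} yields
\begin{equation}\label{e:sp}
(d-1)\big[A(a+1,b)+B(a,b-1)\big]\;\le\; dS-2q.
\end{equation}
By invariance, $A$ and $B$ are constant. The bracket therefore equals $S$,
and $q\le S/2$. Now \eqref{e:cost} gives
$$\alpha\;\ge\;\frac{\rho+S}{2}-\frac{\rho}{d}\;\ge\;
\frac{\rho+1}{2}-\frac{\rho}{d},$$
and we let $d\to\infty$.
\end{proof}

Invariance was used only to replace the bracket in \eqref{e:sp} by $S$. In
general the difference between the two telescopes, and so it can be averaged
away. This is a finite version of the familiar device of averaging over
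shifts and scalings.

\begin{thm}\label{t:all}
For two agents and every $p\ge1$, LRM has the smallest approximation ratio
among all strategyproof randomized mechanisms.
\end{thm}

\begin{proof}
Let $f$ be strategyproof with finite ratio $\alpha=(1+\rho)/2-\delta$, and
keep the notation above. No agent's cost exceeds the social cost, so
$0\le A,B\le\alpha$. Inequality \eqref{e:sp} now reads
$2q\le S+(d-1)\Delta(a,b)$, where
$$\Delta(a,b)=\big[A(a,b)-A(a+1,b)\big]+\big[B(a,b)-B(a,b-1)\big].$$
Substituting this in \eqref{e:cost}, using $S\ge1$ and dividing by $d-1$, we
get
$$\frac{\delta}{d-1}\;\le\;\frac{\rho}{d(d-1)}+\frac{\rho-1}{2}\,\Delta(a,b).$$
Sum over all integers $a,b$ with $0\le a$ and $a+2\le b\le K+1$; each of $a$
and $b$ takes $K$ values. For fixed $b$, the terms $1/(d-1)$ add up to
$H_{b-1}$, the terms $1/(d(d-1))$ add up to less than $1$, and the
differences of $A$ add up to $A(0,b)-A(b-1,b)\le\alpha$. For fixed $a$, the
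differences of $B$ add up to $B(a,K+1)-B(a,a+1)\le\alpha$. Hence
$$\delta\cdot\frac{H_1+\cdots+H_K}{K}\;\le\;\rho+(\rho-1)\alpha .$$
The fraction tends to infinity with $K$, so $\delta\le0$.
\end{proof}

Moving agents with a common location one at a time, as in~\cite{fw13},
carries the bound over to larger groups.

\begin{corollary}
For every $p\ge1$ and every even $n$, each strategyproof randomized mechanism
for $n$ agents has approximation ratio at least $(1+2^{1-\frac1p})/2$.
\end{corollary}

\begin{proof}
Let $g(a,b)$ be the outcome when the first $n/2$ agents report $a$ and the
others report $b$. Change the first $n/2$ reports from $a$ to $a'$ one by
one. By strategyproofness, no step decreases the expected distance from the
facility to $a$. The same holds for the second group and $b$, so $g$ is a
strategyproof two-agent mechanism. By the example in section 2, its ratio is
at most that of the given mechanism, and Theorem~\ref{t:all} applies.
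\end{proof}

\section{Discussion}

The proof of Theorem~\ref{t:main} explains the probability $1/2$ in LRM. For
an invariant strategyproof mechanism that builds between the agents, $S=1$,
and \eqref{e:sp} says that $q\le1/2$. Building outside the interval raises
$S$ and so permits a larger $q$. However, each unit of $S$ adds $\rho/2$ to
the bound \eqref{e:cost} and saves at most $(\rho-1)/2$, so the trade never
pays.

Theorem~\ref{t:all} determines the best randomized ratio for two agents. For
an unrestricted number of agents and general $p$, the results above place it
between $(1+\rho)/2$ and $\rho$, and our arguments do not close this gap.

\end{document}
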